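\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Pure Nash Equilibria of the Interconnection Network Design Game Beyond Star Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interconnection network design game, the nodes of a network $G_1$ buy edges to a network $G_2$ in order to be close to the nodes on which they depend. Moradi Shahrivar and Sundaram proved that a pure Nash equilibrium exists when $G_2$ has a spanning star and every player depends on all $m$ nodes of $G_2$. They left the case of general $G_2$ open. Under the same dependency assumption, and for arbitrary $G_1$, costs and benefits, we prove existence whenever $G_2$ has a spanning complete bipartite subgraph, has minimum degree at least $m-m^{1/3}$, is a connected split graph, or is connected with maximum degree at least $m-2$. The last bound is sharp for every $m\ge6$, so the open question has a negative answer. More generally, equilibria can fail to exist on every connected $G_2$ in which no single node has a largest ball of every radius, and for each such $G_2$ it is NP-complete to decide existence. For networks of diameter two we prove existence when each player's cost avoids an explicit interval, and show that this condition cannot be dropped. Finally, when $G_2$ has a spanning star, full dependency can be weakened to dependency on its center.
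\end{abstract}

\begin{IEEEkeywords}
Interconnected networks, network formation, pure Nash equilibria, hub-and-spoke networks, NP-completeness.
\end{IEEEkeywords}

\section{Introduction}
Infrastructure networks seldom operate alone, and the links between two networks can determine how well either one functions \cite{buldyrev}. These links are often chosen by parties with separate interests. The theory of strategic network formation, first developed for single networks \cite{JW,fabrikant}, has therefore been extended to coupled networks \cite{chenzhu,MS}. A basic question about any such model is whether there is a configuration that no party wishes to change.

Moradi Shahrivar and Sundaram \cite{MS} introduced the \emph{interconnection network design game} (INDG). Each node of a network $G_1$ is a player who pays for edges to a second network $G_2$, and who benefits from being close to certain nodes of $G_2$. Their main existence result \cite[Theorem 2]{MS} gives a pure Nash equilibrium for arbitrary $G_1$ and heterogeneous players under two assumptions: some node of $G_2$ is adjacent to all the others, and every player depends on all of $G_2$. They pose existence for arbitrary $G_2$ as an open problem, and we know of no later progress on it. The hub is central to their proof, because it leaves each high-cost player with only two actions to consider. Without it, players may buy several edges, and their preferred endpoints depend on what their neighbors buy.

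In this paper, we extend that theorem to much larger classes of networks. Let $m$ be the number of nodes of $G_2$, and assume full dependency. We show that the spanning star can be replaced by any spanning complete bipartite subgraph. In fact, it suffices that the complement of $G_2$ has radius at least four. We also prove existence for hub-and-spoke networks with any number of mutually adjacent hubs, including all connected split graphs, and for all connected networks of maximum degree at least $m-2$. None of these results restricts $G_1$, the costs or the benefits. For every network of diameter two, we prove existence provided that each player's cost avoids an interval, which is empty when $G_2$ has a hub (Theorems~\ref{thm:main} and~\ref{thm:classes}).

We then answer the open problem in the negative. If equilibria always exist on a connected network $G_2$, then some node of $G_2$ has a largest ball of every radius. On each connected network without such a node, deciding existence is NP-complete (Theorem~\ref{thm:negative}). Two exact statements follow. For connected networks with $m\ge6$ and full dependency, the least maximum degree that guarantees an equilibrium is $m-2$, where \cite{MS} required $m-1$. If instead the players are only known to share one dependency $h$ in a connected $G_2$, an equilibrium is guaranteed precisely when $h$ is a hub. We close with a two-player game without equilibria on a network of diameter two.

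\section{Definitions}
All networks are finite, simple and undirected. We write $d_G$ for distance in a network $G$, with value $\infty$ between different components, and abbreviate $d_{G_1}$ and $d_{G_2}$ to $d_1$ and $d_2$. The \emph{radius} of $G$ is $\min_u\max_v d_G(u,v)$, so it is infinite if $G$ is disconnected. The bracket $[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

The following notation refers to $G_2=(V_2,E_2)$. Let $m=|V_2|$, let $\Delta$ be the maximum degree, and let $M$ be the set of nodes of degree $\Delta$. Each node of $M$ has
$$\mu=m-1-\Delta$$
non-neighbors. A \emph{hub} is a node adjacent to all other nodes. The set $N[v]$ consists of $v$ and its neighbors, and $N[W]=\bigcup_{v\in W}N[v]$. A \emph{dominating edge} is a pair $\{u,v\}$ of adjacent nodes with $N[u]\cup N[v]=V_2$. Equivalently, $u$ and $v$ are at distance at least three in the complement $\overline{G}_2$. A set $W\subseteq V_2$ is \emph{central} if $d_2(W,y)\le2$ for every $y\in V_2$. In particular, any set containing an endpoint of a dominating edge is central. A \emph{split graph} is one whose nodes can be partitioned into a clique and an independent set.

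\section{Interconnection Network Design Game}
We recall the model of \cite{MS}, identifying a set of purchased edges with its set of endpoints in $V_2$.

\begin{definition}
An INDG consists of networks $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ on disjoint node sets, with a player $P_i$ at each node $x_i\in V_1$. Player $P_i$ has a dependency set $I_i\subseteq V_2$, an edge cost $c_i>0$, and a nonincreasing benefit function $b_i:\{1,2,\dots,\infty\}\to\mathbb{R}_{\ge0}$ with $b_i(\infty)=0$. An action of $P_i$ is a set $W_i\subseteq V_2$. Let $G$ be the union of $G_1$, $G_2$ and all edges $(x_j,v)$ with $v\in W_j$. The utility of $P_i$ is
$$u_i=\sum_{y\in I_i}b_i(d_G(x_i,y))-c_i|W_i|.$$
The game has \emph{full dependency} if $I_i=V_2$ for all $i$.
\end{definition}

An \emph{equilibrium} always means a pure Nash equilibrium, that is, a choice of actions in which each is a best response to the others. We identify players with their nodes. Adjacency and distance between players refer to $G_1$.

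\begin{definition}
The network $G_2$ is \emph{universally stable} if every INDG on $G_2$ with full dependency has an equilibrium, whatever the network $G_1$, the costs and the benefit functions.
\end{definition}

In this language, \cite[Theorem 2]{MS} says that networks with a hub are universally stable.

\section{Characteristics of the Best Responses}
\subsection{Low-Cost Players and Distances}
For each player, put
$$\gamma_i=c_i-b_i(1)+b_i(2),\qquad \alpha_i=b_i(2)-b_i(3)\ge0.$$
As in \cite{MS}, a player is \emph{low-cost} if $\gamma_i\le0$ and \emph{high-cost} otherwise. The first lemma is contained in \cite{MS}; we include its short proof.

\begin{lemma}\label{lem:low}
For a low-cost player $P_i$, the action $I_i$ is always a best response. For a high-cost player with a neighbor whose action is $V_2$, the empty action is always a best response.
\end{lemma}
\begin{IEEEproof}
Nodes of $V_2\setminus W_i$ are at distance at least two from $x_i$, so
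\begin{equation}\label{eq:bound}
u_i\le |I_i|b_i(2)-\gamma_i|W_i\cap I_i|-c_i|W_i\setminus I_i|.
\end{equation}
In each case, the stated action maximizes the right side and attains it.
\end{IEEEproof}

Under full dependency, we will assign $V_2$ to the low-cost players and $\emptyset$ to their high-cost neighbors. We call the remaining players \emph{free}. Thus a free player is high-cost and has no low-cost neighbor.

Shortest paths in $G$ may cross between the two networks several times. The next lemma shows that this gives no advantage when the actions are central.

\begin{lemma}\label{lem:dist}
If $W_i=\emptyset$ and every nonempty action is central, then for all $y\in V_2$,
$$d_G(x_i,y)=\min_{j:\,W_j\ne\emptyset}\big(d_1(x_i,x_j)+1+d_2(W_j,y)\big),$$
where an empty minimum is $\infty$.
\end{lemma}
\begin{IEEEproof}
The right side is clearly an upper bound. Conversely, suppose that a path from $x_i$ to $y$ first leaves $V_1$ along $(x_j,v)$. Its remaining part has length at least $\min\{d_2(v,y),2\}$. This is at least $d_2(W_j,y)$, because $v\in W_j$ and $W_j$ is central.
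\end{IEEEproof}

\subsection{Best Nonempty Actions}
In this subsection we assume full dependency. Fix the actions of the players other than $P_i$, and let $U_i$ be the union of the actions of its neighbors. If $P_i$ plays $W$, the nodes of $V_2$ within distance two of $x_i$ are those of $N[W]\cup U_i$. Hence the \emph{loss} $L_i=mb_i(2)-u_i$ satisfies
\begin{equation}\label{eq:loss}
L_i(W)=\gamma_i|W|+\alpha_i\big(m-|N[W]\cup U_i|\big)+e_i(W),
\end{equation}
where
$$e_i(W)=\sum_{y\in V_2}\max\{0,\;b_i(3)-b_i(d_G(x_i,y))\}.$$
The term $e_i(W)$ is nonnegative, and it vanishes if $W$ is central. We now introduce two structures that can take the place of a hub.

\begin{definition}\label{def:hubs}
A clique $K$ of $G_2$ is a \emph{hub clique} if, for every nonempty $W\subseteq V_2$, there is a nonempty $S\subseteq K$ with $|S|\le|W|$ and $|N[S]|\ge|N[W]\cup K|$.

A pair $(Q,w)$ is a \emph{hub fan} if $Q$ is an inclusion-maximal independent subset of $M$, $|Q|\ge2$, and $\{q,w\}$ is a dominating edge for every $q\in Q$.
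\end{definition}

A hub is a hub clique with one node. Theorem~\ref{thm:classes} below gives many other examples.

\begin{proposition}\label{prop:clique}
Let $K$ be a hub clique and let $h$ have the largest degree in $K$. Each high-cost player $P_i$ has a nonempty action $K_i\subseteq K$ with the following properties.
\begin{enumerate}
\item Whenever $U_i\subseteq K$, the action $K_i$ has the least loss among nonempty actions, and this loss does not depend on the other players.
\item Either $K_i=\{h\}$, or $K_i$ is a best response whenever $U_i\subseteq K$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Taking $W=V_2$ in Definition~\ref{def:hubs} gives $N[K]=V_2$. Every nonempty $S\subseteq K$ is therefore central, and it satisfies $K\subseteq N[S]$. If $U_i\subseteq K$, then \eqref{eq:loss} gives
$$L_i(S)=\gamma_i|S|+\alpha_i(m-|N[S]|).$$
Let $K_i$ minimize this expression over nonempty $S\subseteq K$, taking $K_i=\{h\}$ if some singleton is a minimizer. Any nonempty $W\subseteq V_2$ has loss at least $\gamma_i|W|+\alpha_i(m-|N[W]\cup K|)$, which is at least $L_i(K_i)$ by Definition~\ref{def:hubs}. This proves the first statement.

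Suppose that $|K_i|\ge2$, and take $v\in K_i$. Removing $v$ from $K_i$ uncovers only nodes of $N[v]\setminus K$, so optimality gives $\gamma_i\le\alpha_i(|N[v]|-|K|)$. Hence
$$L_i(K_i)\le L_i(\{v\})\le\alpha_i(m-|K|)\le L_i(\emptyset),$$
which proves the second statement.
\end{IEEEproof}

\begin{proposition}\label{prop:single}
Let $Q$ be a maximal independent subset of $M$ such that $\{q\}$ is central for each $q\in Q$, and let $k=|Q|$. Suppose that either $U_i\subseteq Q$, or $(Q,w)$ is a hub fan and $\{w\}\subsetneq U_i\subseteq Q\cup\{w\}$. Put $\sigma_i=[U_i\not\subseteq Q]+[Q\subseteq U_i]$. Then the least loss of $P_i$ over single-edge actions is
\begin{equation}\label{eq:single}
L_i^1=\gamma_i+\alpha_i\big(\mu-\min\{|U_i\cap Q|,k-1\}\big).
\end{equation}
It is attained by every $q\in Q\setminus U_i$, and by every $q\in Q$ if $Q\subseteq U_i$. The gain from such an edge is
\begin{equation}\label{eq:gain}
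g_i:=L_i(\emptyset)-L_i^1=\alpha_i(\Delta+1-\sigma_i)+e_i(\emptyset)-\gamma_i.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Each of the stated nodes $q$ has $|N[q]\setminus U_i|=\Delta+1-\sigma_i$ and $e_i(\{q\})=0$. Substituting in \eqref{eq:loss} gives the values in \eqref{eq:single} and \eqref{eq:gain}. It remains to prove that $|N[v]\setminus U_i|\le\Delta+1-\sigma_i$ for every node $v$.

This is clear if $\sigma_i=0$. Next, every $v$ satisfies $|N[v]\setminus Q|\le\Delta$: either $v\notin M$, or $N[v]$ meets $Q$ by maximality. If $\sigma_i=1$, then either $U_i=Q$, or $U_i$ contains a dominating edge and so meets $N[v]$. The bound holds in both cases.

Finally, let $\sigma_i=2$, so that $U_i=Q\cup\{w\}$. If $w\in N[v]$, then $|N[v]\setminus U_i|=|N[v]\setminus Q|-1\le\Delta-1$. Otherwise $Q\subseteq N[v]$, because each $\{q,w\}$ is a dominating edge. Then $|N[v]\setminus U_i|\le\Delta+1-k\le\Delta-1$.
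\end{IEEEproof}

\section{Nash Equilibria of the INDG for Networks Without Star Subgraphs}
By Proposition~\ref{prop:single}, neighboring players prefer different nodes of $Q$. At the same time, a player's decision to buy at all depends on its distance to the buyers of each node. We first solve a coloring problem that captures both effects.

\subsection{A Coloring Lemma}
Suppose that some nodes of $G_1$ carry colors from $\{1,\dots,k\}$. Let $\rho_j(x)\in\{1,2,\dots,\infty\}$ be the distance from $x$ to the nearest node \emph{other than $x$} of color $j$, and let $\rho(x)=(\rho_1(x),\dots,\rho_k(x))$. We say that $x$ \emph{sees} color $j$ if $\rho_j(x)=1$. A set of vectors is \emph{down-closed} if it is closed under decreasing coordinates.

\begin{lemma}\label{lem:color}
Consider a partial coloring of $G_1$, a set $X$ of uncolored nodes, and a down-closed set $A_x\subseteq\{1,2,\dots,\infty\}^k$ for each $x\in X$. Assume that no $x\in X$ with $A_x=\emptyset$ sees all $k$ colors. Then some nodes of $X$ can be colored so that, at the end:
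\begin{enumerate}
\item[(i)] a node $x\in X$ is uncolored if and only if $\rho(x)\in A_x$;
\item[(ii)] no node of $X$ has the color of an initially colored neighbor;
\item[(iii)] every node of $X$ that sees its own color sees all colors.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
First give each $x$ with $A_x=\emptyset$ a color that it does not see initially. While one of these nodes sees its own color and misses another, recolor it with the missing color. Each change reduces the number of monochromatic edges, so the process stops. At that point (ii) and (iii) hold.

We treat the other nodes of $X$ in phases $j=1,\dots,k$. Phase $j$ assigns only color $j$, so $\rho_j$ is final when that phase ends. For each $x\in X$ that is uncolored at the start of phase $j$, let
$$J_x=\{t:(\rho_1(x),\dots,\rho_{j-1}(x),t,1,\dots,1)\in A_x\}.$$
These sets are down-closed subsets of a chain, so they are nested. Scan the nodes in increasing order of $J_x$, and give $x$ color $j$ if its current $\rho_j(x)$ is not in $J_x$.

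We claim that, after the phase, a scanned node $x$ is uncolored if and only if $\rho_j(x)\in J_x$. If $x$ was skipped, this holds because $\rho_j(x)$ can only decrease. If $x$ was colored and $x'$ was colored later in the phase, then $d_1(x,x')\notin J_{x'}\supseteq J_x$. Thus $\rho_j(x)$ stays outside $J_x$, which proves the claim.

A node left uncolored by phase $k$ therefore has $\rho(x)\in A_x$. A node colored in phase $j$ has $(\rho_1(x),\dots,\rho_j(x),1,\dots,1)\notin A_x$, and so $\rho(x)\notin A_x$. This proves (i).

In the first phase $1\in J_x$, since $A_x$ is nonempty and down-closed. By the claim, $1\in J_x$ also holds in every later phase in which $x$ is scanned. A node colored during a phase consequently never sees its own color. The phases thus create no monochromatic edge, and they preserve (ii) and (iii).
\end{IEEEproof}

The scan within one phase is the smallest-radius-first rule of \cite{MS}, which also appears in selfish caching \cite{chun}. Treating the later colors as if they were already next door is similar in spirit to the fictional players of \cite{gopal}. The initial recoloring is the usual local search for cuts.

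In our applications some edges are fixed in advance, color $j$ stands for an edge to a node $q_j\in V_2$, and all nonempty actions are central. By Lemma~\ref{lem:dist}, the distances of $P_i$ under the empty action are then
\begin{equation}\label{eq:rho}
d_G(x_i,y)=\min\Big\{a_i(y),\ \min_{1\le j\le k}\big(\rho_j(x_i)+1+d_2(q_j,y)\big)\Big\}.
\end{equation}
Here $a_i(y)$ is the minimum of $d_1(x_i,x_l)+1+d_2(v,y)$ over the fixed edges $(x_l,v)$ with $l\ne i$. Through \eqref{eq:rho}, we regard the utility of the empty action as a nonincreasing function, and $e_i(\emptyset)$ as a nondecreasing function, of an arbitrary vector $\rho$.

\subsection{Existence of Equilibria}
\begin{theorem}\label{thm:main}
An INDG with full dependency has a pure Nash equilibrium in each of the following cases:
\begin{enumerate}
\item[(a)] $G_2$ has a hub clique;
\item[(b)] $G_2$ has diameter at most two and no player satisfies $0<\gamma_i<\mu\alpha_i$;
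\item[(c)] $G_2$ has a hub fan.
\end{enumerate}
\end{theorem}

If $G_2$ has a hub, then $\mu=0$, so each of (a) and (b) contains \cite[Theorem 2]{MS}.

\begin{IEEEproof}
The players that are not free play as in Lemma~\ref{lem:low}. We must assign best responses to the free players. Unless stated otherwise, an uncolored free player plays $\emptyset$.

\emph{Case (a).} Each free player with $K_i\ne\{h\}$ plays $K_i$. Let $X$ consist of the other free players, and let a single color stand for the action $\{h\}$. For $x_i\in X$, let $A_{x_i}$ be the set of values of $\rho$ for which $L_i(\emptyset)\le L_i(\{h\})$. It is down-closed by \eqref{eq:rho} and Proposition~\ref{prop:clique}. Apply Lemma~\ref{lem:color} with no node initially colored. Every free player has $U_i\subseteq K$, so Proposition~\ref{prop:clique} and (i) show that the result is an equilibrium.

\emph{Case (b).} Let $Q=\{q_1,\dots,q_k\}$ be a maximal independent subset of $M$, and let color $j$ stand for $\{q_j\}$. A free player has $U_i\subseteq Q$ and $\sigma_i=[\rho(x_i)=(1,\dots,1)]$. By \eqref{eq:gain} and \eqref{eq:rho}, its gain $g_i$ is a nondecreasing function of $\rho$. Apply Lemma~\ref{lem:color} to the free players, with $A_{x_i}=\{\rho:g_i(\rho)\le0\}$ and no node initially colored. By (i), (iii) and Proposition~\ref{prop:single}, each free player's action is optimal among actions with at most one edge. Larger actions have loss at least $2\gamma_i\ge\gamma_i+\mu\alpha_i\ge L_i^1$.

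\emph{Case (c).} Let $(Q,w)$ be the fan, with $Q=\{q_1,\dots,q_k\}$. The node $w$ is adjacent to $q_1$ and to the $\mu$ non-neighbors of $q_1$, so $\mu\le\Delta-1$. Partition the free players into
\begin{align*}
F_1&=\{P_i:\gamma_i<(\Delta-1)\alpha_i\},\\
F_2&=\{P_i:(\Delta-1)\alpha_i\le\gamma_i<\Delta\alpha_i\},\\
F_3&=\{P_i:\Delta\alpha_i\le\gamma_i\}.
\end{align*}
Put $\eta_i=0$ if there is a low-cost player at distance two from $x_i$, and $\eta_i=(b_i(3)-b_i(4))(m-|N[Q]|)$ otherwise. Call a free player \emph{eager} if $\gamma_i<\Delta\alpha_i+\eta_i$. All players in $F_1\cup F_2$ are eager.

Say that a free player \emph{wants a pair at $s$} if
$$\gamma_i<\alpha_i\big(\mu-\min\{s,k-1\}\big).$$
This condition is preserved when $s$ decreases, and it implies $P_i\in F_1$. By \eqref{eq:single}, it says that $2\gamma_i<L_i^1$ when $|U_i\cap Q|=s$.

The following algorithm constructs a partial coloring and a set $B$ of colored players. A player of color $j$ plays $\{q_j,w\}$ if it is in $B$, and $\{q_j\}$ otherwise.
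\begin{enumerate}
\item For $j=1,\dots,k-1$, give color $j$ to a maximal independent subset of the uncolored players of $F_1\cup F_2$. Let $R$ be the set of uncolored eager players that now see all of the colors $1,\dots,k-1$. It contains every uncolored player of $F_1\cup F_2$.
\item Let $B_0$ be the set of free players $P_i$ that want a pair at $s_i+1$, where $s_i$ is the number of colors that $P_i$ sees after step 1.
\item Give color $k$ to every player of $R$ that is in $F_1$ or has no neighbor in $B_0$.
\item Scan the uncolored players of $F_2$, giving color $k$ to each one that does not currently see it.
\item Let $B$ be the set of free players that want a pair at the number of colors they now see.
\item Let $X$ be the set of uncolored free players with no neighbor in $B$. Apply Lemma~\ref{lem:color} to $X$ with $A_{x_i}=\{\rho:g_i(\rho)\le0\}$.
\end{enumerate}
All of $F_1$, and hence all of $B$, is colored by the end of step 3. Steps 3 and 4 assign only color $k$. It follows that
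\begin{equation}\label{eq:B}
B_0\subseteq B,\quad\text{and no player of $B\setminus B_0$ sees color $k$ after step 4.}
\end{equation}

We first check that step 6 is valid. In \eqref{eq:rho}, take as fixed the edges of the low-cost players and the edges from $B$ to $w$. Let $P_i$ be any free player with no neighbor in $B$. As in case (b), $g_i$ is a nondecreasing function of $\rho$. At $\rho=(1,\dots,1)$, formula \eqref{eq:rho} puts every node of $N[Q]$ within distance three. A node outside $N[Q]$ differs from $w$, so the edges from $B$ to $w$ give it distance at least four. Its distance is therefore three if there is a low-cost player at distance two from $x_i$, and four otherwise. Thus
\begin{equation}\label{eq:eager}
g_i(\rho)\ge g_i(1,\dots,1)=\Delta\alpha_i+\eta_i-\gamma_i\quad\text{for all }\rho.
\end{equation}
For $x_i\in X$, the set $A_{x_i}$ is consequently down-closed, and it is empty exactly when $P_i$ is eager. Every player of $R$ left uncolored by step 3 has a neighbor in $B_0\subseteq B$, so $X\cap R=\emptyset$. An eager player in $X$ therefore misses one of the colors $1,\dots,k-1$. This is the hypothesis of Lemma~\ref{lem:color}.

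We next identify the best nonempty actions. Proposition~\ref{prop:single} applies to every free player in the final configuration. By construction and (ii), players colored in steps 1 and 4 never see their own color. Players colored in step 3 see all colors other than their own. Together with (iii), this shows that a player who sees its own color sees all colors. Hence $\{q_j\}$ attains $L_i^1$ for every player of color $j$.

Step 6 colors no neighbor of $B$, and it cannot decrease the number of colors that any player sees. At the end, therefore, $2\gamma_i<L_i^1$ holds exactly for the players in $B$. Every action with two or more edges has loss at least $2\gamma_i$, and $\{q_j,w\}$ attains this value. So every colored player uses a best nonempty action, and the least nonempty loss of an uncolored free player is $L_i^1$.

It remains to show that $g_i\ge0$ for colored players and $g_i\le0$ for uncolored free players. We use \eqref{eq:gain}.
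\begin{itemize}
\item A player of $F_1$ has $g_i>0$, since $\sigma_i\le2$.
\item A player of $F_2$ colored in step 1 or 4 misses its own color. Thus $\sigma_i\le1$ and $g_i>0$.
\item A player outside $F_1$ colored in step 3 has no neighbor in $B_0$. By \eqref{eq:B} it has none in $B$. It is eager, so $g_i>0$ by \eqref{eq:eager}.
\item A player in $X$ has the required sign by (i).
\item Every other free player is uncolored and has a neighbor in $B$. That neighbor buys both ends of a dominating edge, so $e_i(\emptyset)=0$ and $\sigma_i\ge1$. If $P_i\in F_3$, this gives $g_i\le0$. If $P_i\in F_2$, then it lies in $R$ and was skipped in step 4. It sees all colors, so $\sigma_i=2$ and again $g_i\le0$.
\end{itemize}
Every action is thus a best response.
\end{IEEEproof}

\begin{example}
Let $G_2=K_{3,4}$, let $Q=\{q_1,q_2,q_3\}$ be its smaller side, and let $w$ be any other node. Then $\Delta=4$ and $\mu=2$. Let $G_1$ be the path $x_1x_2x_3x_4$, with $b_i(d)=[d\le2]$ and costs $4.5$, $0.5$, $3.5$, $4.5$. Step 1 can give color 1 to $x_2$ and color 2 to $x_3$. Step 5 then gives $B=\{P_2\}$, and step 6 gives color 1 to $x_4$. The resulting equilibrium is $(\emptyset,\{q_1,w\},\{q_2\},\{q_1\})$.
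\end{example}

\subsection{Classes of Universally Stable Networks}
We now show that hub cliques and hub fans occur in several familiar classes.

\begin{theorem}\label{thm:classes}
The network $G_2$ is universally stable in each of the following cases.
\begin{enumerate}
\item $\overline{G}_2$ has radius at least four. This includes every $G_2$ with a spanning subgraph $K_{p,q}$, where $p,q\ge1$, and every $G_2$ with $m\ge2$ and minimum degree at least $m-m^{1/3}$.
\item $G_2$ is connected and $\Delta\ge m-2$.
\item $G_2$ has a clique $K$ such that every node $v$ satisfies $N[v]\subseteq N[h_v]$ for some $h_v\in K$.
\item $G_2$ is connected and has no induced cycle on four or five nodes and no induced path on five nodes. This includes all connected split graphs.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We find a hub clique or a hub fan in each case. We begin with an observation: a dominating edge $K=\{h,w\}$ is a hub clique if $h\in M$ and $K\subseteq N[v]$ for all $v\in M$. For $|W|\ge2$, take $S=K$. For $W=\{v\}$, take $S=\{h\}$. This works because either $K\subseteq N[v]$, or $|N[v]|\le\Delta$ and $N[v]$ meets $K$. In both cases $|N[v]\cup K|\le\Delta+1$.

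1) Let $\bar d$ denote distance in $\overline{G}_2$. Suppose that $M$ is not a clique of $G_2$. Choose a maximal independent $Q\subseteq M$ with $|Q|\ge2$, a node $q_1\in Q$, and a node $w$ with $\bar d(q_1,w)\ge4$. Then $\bar d(q,w)\ge3$ for all $q\in Q$, so $(Q,w)$ is a hub fan.

If $M$ is a clique, choose $h\in M$ and $w$ with $\bar d(h,w)\ge4$. If $w$ has a $\overline{G}_2$-neighbor in $M$, replace $w$ by that neighbor. Now $\bar d(h,w)\ge3$, and neither node has a $\overline{G}_2$-neighbor in $M$. The observation applies.

A spanning $K_{p,q}$ makes $\overline{G}_2$ disconnected. Under the minimum degree condition, the maximum degree $D$ of $\overline{G}_2$ satisfies $(D+1)^3\le m$. If $D=0$, the complement is disconnected. Otherwise each of its balls of radius three has at most $1+D+D^2+D^3<m$ nodes.

2) We may assume that $\Delta=m-2$ and, by 1), that $\overline{G}_2$ is connected. Then $m\ge3$ and $M$ is the set of leaves of $\overline{G}_2$, so $M$ is a clique of $G_2$. Let $h\in M$, let $z$ be its unique non-neighbor, and let $w$ be a neighbor of $z$. If $w$ is the unique non-neighbor of some $h'\in M$, then $h'$ is also a neighbor of $z$, and we replace $w$ by $h'$. Now $\{h,w\}$ is a dominating edge, and the observation applies.

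3) The clique $K$ is a hub clique: take $S=\{h_v:v\in W\}$.

4) Let $K$ be the set of nodes whose closed neighborhoods are inclusion-maximal. By 3), it suffices to show that $K$ is a clique. Suppose instead that $u,v\in K$ are joined by a shortest path $u=p_0,p_1,\dots,p_t=v$ with $t\ge2$. Since $p_2\in N[p_1]\setminus N[u]$, maximality gives a neighbor $u'$ of $u$ outside $N[p_1]$. It is not adjacent to $p_2$, as there is no induced four-cycle. If $t\ge3$, then $u',u,p_1,p_2,p_3$ is an induced path. If $t=2$, choose a neighbor $v'$ of $v$ symmetrically. Then $u',u,p_1,v,v'$ induce a path or a cycle on five nodes. Each outcome is a contradiction. Split graphs contain none of the three excluded graphs, since these are not split and induced subgraphs of split graphs are split.
\end{IEEEproof}

\begin{remark}
The third class contains the hub-and-spoke networks in which the regional centers are mutually adjacent, each other node is adjacent to the center of its region, and any further edges lie within regions. The fourth is related to the theorem of Bacs\'o and Tuza \cite{BT} that a connected graph with no induced path or cycle on five nodes has a dominating clique.
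\end{remark}

\section{Networks Without Nash Equilibria}
\subsection{A Necessary Condition and Complexity}
Let $G_2$ be connected, and let $I\subseteq V_2$ be nonempty. The \emph{profile} of a node $v$ is the vector $n_v$ with entries
$$n_v(r)=|\{y\in I:d_2(v,y)\le r\}|,\qquad 0\le r\le m-1.$$
We call $v$ a \emph{universal center for $I$} if $n_v(r)\ge n_u(r)$ for all $u\in V_2$ and all $r$. For fixed $G_2$ and $I$, consider the following problem.

\begin{definition}
\textbf{Interconnection Equilibrium, IE$(G_2,I)$.}\\
\textbf{INSTANCE}: A network $G_1$, with a rational cost and a table of rational benefits for each player.\\
\textbf{QUESTION}: Does the INDG with $I_i=I$ for all $i$ have a pure Nash equilibrium?
\end{definition}

\begin{theorem}\label{thm:negative}
Suppose that $G_2$ is connected and has no universal center for $I$. Then some INDG on $G_2$ with $I_i=I$ for all $i$ has no pure Nash equilibrium, and IE$(G_2,I)$ is NP-complete.
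\end{theorem}
\begin{IEEEproof}
Let $p$ be the lexicographically largest profile. By assumption, $p(s)<\max_v n_v(s)$ for some $s$. Let $q$ be the lexicographically largest profile when coordinate $s$ is read first. Then $q(s)>p(s)$, while $p(t)>q(t)$ at the least coordinate $t$ where the two differ. Put $r_p=t$ and $r_q=s$.

For $\tau\in\{p,q\}$, let $\omega^\tau_r=\varepsilon(m+1)^{-l}$, where $l$ is the position of coordinate $r$ in the reading order that defines $\tau$. The sum $\sum_r\omega_r^\tau n_v(r)$ is then maximized exactly by the nodes of profile $\tau$. Choose a rational $\varepsilon>0$ so small that $m\sum_r\omega_r^\tau<1/2$. For $\tau,\pi\in\{p,q\}$, a player of \emph{type} $(\tau,\pi)$ has
\begin{equation}\label{eq:type}
b(d)=[d\le4m+1+r_\pi]+\sum_{r=0}^{m-1}\omega^\tau_r[d\le r+1],\qquad c=|I|-\pi(r_\pi)+\tfrac12.
\end{equation}

We build $G_1$ by joining certain \emph{main} players with internally disjoint paths of length at least $2m$. The interior nodes of these paths have $b=0$ and $c=1$, so they never buy an edge. For a player of type $(\tau,\pi)$, one edge brings all of $I$ within distance $m$. Further edges add less than $1/2\le c$ to its benefit, so it never buys two. The same will hold for all main players. We may therefore consider only configurations in which each main player has at most one edge and no other player has any. We call the buyers \emph{active}. In these configurations a detour through $V_1$ has length greater than $m$, so $d_G=d_2$ on $V_2$.

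The best single edges for type $(\tau,\pi)$ are thus exactly those to nodes of profile $\tau$. Their utility lies in the interval $[\pi(r_\pi)-\frac12,\pi(r_\pi))$. The utility of the empty action is the number of nodes of $I$ within distance $4m+1+r_\pi$. The player strictly prefers the empty action if this integer is at least $\pi(r_\pi)$, and strictly prefers to buy otherwise. Another active player, attached to $v$, brings within this distance
\begin{itemize}
\item all of $I$, if the two players are at distance at most $3m$;
\item exactly $n_v(r_\pi)$ nodes of $I$, if they are at distance $4m$;
\item no node of $I$, if they are at distance at least $5m$.
\end{itemize}

\emph{The gadget.} Take four main players $z_1,z_2,z_3,z_4$, indexed modulo four, whose types $(\tau_j,\pi_j)$ are
$$(p,p),\quad(p,q),\quad(q,q),\quad(q,p).$$
Note that $\pi_j=\tau_{j+1}\ne\tau_{j-1}$. Join consecutive players by paths of length $4m$, and opposite players by paths of length $3m$.

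In an equilibrium, an active $z_j$ is attached to a node of profile $\tau_j$. Two opposite players cannot both be active. If $z_j$ and $z_{j+1}$ are both active, then $z_j$ prefers the empty action, since $\pi_j=\tau_{j+1}$. If only $z_j$ is active, then $z_{j+1}$ prefers to buy, since $\pi_{j+1}\ne\tau_j$. If none is active, all four prefer to buy, since $\pi(r_\pi)\ge1$ for both values of $\pi$. So the gadget has no equilibrium.

\emph{The reduction.} Consider an instance of 3-SAT, which is NP-complete \cite{GJ}. For each variable, create two main players representing its literals, with $b(d)=[d\le3m]$ and $c=1/2$. Join them by a path of length $2m$. For each clause, create a copy of the gadget. Join each of its four players to each literal of the clause by a path of length $3m$.

Any two consecutive paths have total length at least $5m$. Thus all of the paths are shortest paths, and main players not joined by a path are at distance at least $5m$. A literal player obtains $|I|-1/2$ from one edge and less from several. With no edge, it obtains $|I|$ if the complementary literal is active, and $0$ otherwise. Hence exactly one literal of each variable is active in an equilibrium, which defines a truth assignment.

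If a clause has no active literal, its gadget is unaffected by the rest of the game and cannot be in equilibrium. So an equilibrium yields a satisfying assignment. Conversely, given a satisfying assignment, let each true literal buy one edge and let all other players buy nothing. Every gadget player is at distance $3m$ from an active player, so this is an equilibrium.

The reduction takes polynomial time. The problem is in NP because each player has a constant number $2^m$ of actions.
\end{IEEEproof}

\subsection{Sharpness of the Existence Conditions}
The first consequence determines the maximum degree needed to guarantee an equilibrium.

\begin{corollary}\label{cor:degree}
Let $m\ge6$ and $D\le m-1$ be integers. All connected networks with $m$ nodes and maximum degree at least $D$ are universally stable if and only if $D\ge m-2$.
\end{corollary}
\begin{IEEEproof}
Sufficiency is part of Theorem~\ref{thm:classes}. For necessity, take a path $y_1y_2y_3y_4$ and attach $m-4$ leaves to $y_1$. This tree has maximum degree $m-3\ge3$. For $I=V_2$, only $y_1$ maximizes $n_v(1)$, whereas $n_{y_1}(2)=m-1<m=n_{y_2}(2)$. Theorem~\ref{thm:negative} applies.
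\end{IEEEproof}

The second consequence relaxes the full dependency assumption of \cite{MS}. In this wider setting, their hub condition is also necessary.

\begin{corollary}\label{cor:dependency}
Let $G_2$ be connected and let $h\in V_2$. Every INDG on $G_2$ in which $h\in I_i$ for all $i$ has a pure Nash equilibrium if and only if $h$ is a hub.
\end{corollary}
\begin{IEEEproof}
Suppose that $h$ is a hub, so that every nonempty action is central. Let each low-cost player play $I_i$. For a high-cost player, \eqref{eq:bound} and $c_i\ge\gamma_i$ bound the utility of every nonempty action by $|I_i|b_i(2)-\gamma_i$. The action $\{h\}$ attains this bound, since $h\in I_i$. Let one color stand for $\{h\}$, and let $A_{x_i}$ be the set of values of $\rho$ for which the empty action is at least as good. This set is down-closed by \eqref{eq:rho}. Applying Lemma~\ref{lem:color} to the high-cost players, with no node initially colored, gives an equilibrium.

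If $h$ is not a hub, choose $z$ with $d_2(h,z)=2$, and let $I=\{h,z\}$. Only $h$ and $z$ maximize $n_v(0)$. They have $n_v(1)=1$, while a common neighbor has $n_v(1)=2$. Theorem~\ref{thm:negative} applies.
\end{IEEEproof}

In a network of diameter two, every node of $M$ is a universal center for $V_2$. The next result therefore shows that a universal center does not guarantee an equilibrium. It also shows that the cost condition in Theorem~\ref{thm:main}(b) cannot be omitted.

\begin{proposition}\label{prop:two}
There is a two-player INDG with full dependency and no pure Nash equilibrium in which $G_2$ has diameter two.
\end{proposition}
\begin{IEEEproof}
Arrange $300$ \emph{grid nodes} in $30$ rows and $10$ columns, and make each row and each column a clique. Index the rows by
$$(i_1,i_2,i_3)\in\{1,2\}\times\{1,\dots,5\}\times\{1,2,3\}.$$
Add six nodes $v_1,\dots,v_6$, each adjacent to all nodes of certain rows. For $v_1$ these are the rows with $i_1=1$. For $v_2$ and $v_3$ they are the rows with $i_2\in\{1,2\}$ and $i_2\in\{3,4\}$, respectively. For $v_4,v_5,v_6$ they are the rows with $i_3=1,2,3$, respectively. Finally, join $v_1$ to $v_2,v_3,v_4,v_5$, and join $v_2$ to $v_4,v_5,v_6$. Put
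$$T_1=\{v_1\},\qquad T_2=\{v_2,v_3\},\qquad T_3=\{v_4,v_5,v_6\}.$$
Every grid node is within distance two of every node. Nodes in different sets $T_j$ share a row, and nodes in the same $T_j$ have the common neighbor $v_1$ or $v_2$. So the diameter is two.

Let $G_1$ be a single edge, with $b_1(d)=b_2(d)=[d\le2]$, $c_1=90.5$ and $c_2=59.5$. The benefit of an action $W$ against the opponent's action $U$ is $|N[W]\cup U|$. A grid node $v$ has $|N[v]|\le1+9+29+3<59.5$, so it belongs to no best response. We may thus assume that $W,U\subseteq\{v_1,\dots,v_6\}$.

The sets $T_1,T_2,T_3$ cover $15$, $24$ and $30$ rows, and their benefits are
$$155+[v_6\in U],\qquad 246,\qquad 305+[v_3\in U].$$
Other sets of sizes one, two and three cover at most $12$, $21$ and $29$ rows, respectively. Hence $T_j$ is the unique best action of size $j$. Larger actions are worse than $T_3$, and the empty action has utility at most $6$. The utilities of the remaining actions are as follows.
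$$\begin{array}{c|ccc}
 &T_1&T_2&T_3\\ \hline
P_1&64.5+[v_6\in U]&65&33.5+[v_3\in U]\\
P_2&95.5+[v_6\in U]&127&126.5+[v_3\in U]
\end{array}$$
So $P_1$ plays $T_1$ or $T_2$. If it plays $T_1$, then $P_2$ must play $T_2$, against which $P_1$ prefers $T_2$. If it plays $T_2$, then $P_2$ must play $T_3$, against which $P_1$ prefers $T_1$.
\end{IEEEproof}

\section{Related Network Design Problems}
When $G_2$ has a hub, an edge to the hub acts as a local public good. The INDG is then close to the games of Bramoull\'e and Kranton \cite{BK}, whose specialized equilibria are maximal independent sets, and to the selfish caching game of Chun et al.\ \cite{chun}. The case of several useful endpoints resembles capacitated selfish replication \cite{gopal}, where nodes choose which objects to store. Storage there has a fixed capacity. In the INDG, players also choose how many edges to pay for, and one edge changes the distances to many nodes.

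Pure equilibria can fail to exist in public goods games on directed networks \cite{PP} and in nonuniform bounded budget connection games \cite{BBC}. In those models, asymmetry is supplied by directed edges or by player-specific targets. In Theorem~\ref{thm:negative} all edges are undirected and all players have the same targets. The asymmetry arises because the node that a player prefers to buy need not be the one that serves it best from afar. Controlling a gadget without equilibria by a Boolean formula is a standard method, used for kernels in \cite{chvatal} and for network formation in \cite{BBC}.

\section{Conclusion}
Under full dependency, we showed that the single hub of \cite{MS} can be replaced by a hub clique or a hub fan. This gives equilibria, for arbitrary players, on networks with a spanning complete bipartite subgraph, on connected split graphs, and on connected networks of maximum degree at least $m-2$. Existence can fail at maximum degree $m-3$, and deciding it is NP-complete already for a fixed tree on six nodes.

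A complete description of the universally stable networks remains open. For connected networks, a universal center is necessary but not sufficient. One concrete question concerns networks whose complement has radius three, since Theorem~\ref{thm:classes} covers radius at least four, while the complements of the trees in Corollary~\ref{cor:degree} have radius two. It would also be useful to know which trees are universally stable.

\end{document}
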